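# Consistency of Pairwise Comparison Methods under General Misclassification Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pairwise comparison method for multi-category classification penalizes the difference between the score of the true class and each competing score. Because every ordered pair of classes may have its own penalty, the method appears well suited to general misclassification costs. We determine exactly which cost matrices it can handle. With arbitrary convex non-increasing penalties, and prediction by the largest score, a consistent formulation exists in only two cases: the cost of an error depends on the true class alone, or there are exactly three classes and their cheaper errors form a cycle. The second case is an open set of cost matrices, for which we construct explicit smooth penalties. The impossibility result needs no differentiability. We also give an error floor for symmetric costs, and impossibility results for smooth non-monotone penalties and for analytic margin losses that are not pairwise.

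## 1. Motivation

Consider a classification problem with $K$ categories, in which we learn a score $f_c(x)$ for each category and predict one with the largest score. The pairwise comparison method charges an example of class $c$ the loss $\sum_{k\ne c}\phi(f_c-f_k)$. Weston and Watkins (1998) used it with the hinge function. Zhang (2004) showed that it is consistent for the 0-1 error when $\phi$ is differentiable, non-negative and non-increasing with $\phi'(0)<0$; see Wang and Scott (2023) for a full treatment of zero conditional probabilities. Reweighting extends this to costs that depend only on the true class.

In applications, the cost of an error often depends on the predicted class as well. Zhang (2004, Section 4.1) suggested that the method could be useful for some such problems, since its penalties can be adjusted pair by pair. This leads to the formulation

$$\Psi_c(f)=\sum_{k\ne c}\phi_{ck}(f_c-f_k). \tag{1}$$

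We have $K(K-1)$ functions with which to represent $K(K-1)$ numbers. For which cost matrices can these functions be chosen so that (1) is consistent?

For $K=2$, the consistent convex formulations are known (Bartlett et al., 2006; Scott, 2012). For larger $K$, every cost matrix has consistent convex surrogates of other forms (Lee et al., 2004; Ramaswamy and Agarwal, 2016), so convexity alone is no obstacle.

Work on losses built from the margins $f_c-f_k$ has mostly examined particular ways of inserting the costs. Beijbom et al. (2014) used them as weights. Menon et al. (2021) gave pairwise offsets that are consistent for the balanced error, whose costs depend only on the true class. For the max-margin loss with the costs as offsets, Nowak-Vila et al. (2022) found a restrictive necessary condition on symmetric costs, and Fei and Luo (2026) classified the tree metrics for which the largest-score rule is consistent. Pairwise convex losses can also be inconsistent in ranking (Duchi et al., 2013), where the labels and the target are different. We know of no earlier result that allows the penalties in (1) to depend on the cost matrix in an arbitrary way.

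This paper gives a complete answer for convex non-increasing penalties. The answer changes between three and four classes. With three classes, pairwise adjustment does reach new cost matrices, although none of them is symmetric. With four or more, it reaches nothing beyond reweighting.

Section 2 states the main theorem. Section 3 interprets the optimality condition as the balance equation of a Markov chain. Sections 4 and 5 prove necessity and sufficiency. Section 6 treats related formulations, and Section 7 concludes.

## 2. Cost-Sensitive Pairwise Comparison

A *cost matrix* $L$ has entries $L_{cc}=0$ and $L_{ck}>0$ for $c\ne k$, where $L_{ck}$ is the cost of predicting $k$ when the true class is $c$. Let $\Lambda_K$ be the set of probability vectors, and let $e_c$ be the $c$-th unit vector. For $q\in R^K$, put

$$\ell(q,k)=\sum_c q_cL_{ck},\qquad d^{ij}_c=L_{cj}-L_{ci},$$

so that $q\cdot d^{ij}=\ell(q,j)-\ell(q,i)$. A *Bayes label* for $q$ is a minimizer of $\ell(q,\cdot)$. A *top label* of a score vector $f$ is a maximizer of $k\mapsto f_k$.

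For $q\in\Lambda_K$, the conditional surrogate risk and its infimum are

$$W(q,f)=\sum_cq_c\Psi_c(f),\qquad W^*(q)=\inf_{f\in R^K}W(q,f).$$

The following is the definition of Zhang (2004), written for general costs.

**Definition 1** *Let each $\Psi_c$ be continuous and bounded below. A label $k$ is selectable at $q\in\Lambda_K$ if*

$$\inf\{W(q,f): f_k=\max_jf_j\}=W^*(q).$$

*The formulation is infinite-sample consistent (ISC) for $L$ if, at every $q\in\Lambda_K$, every selectable label is a Bayes label.*

If ISC fails, then already on a one-point input space there are predictors whose surrogate risk tends to its infimum while their expected cost stays above the Bayes cost. By continuity, this does not depend on how ties are broken.

**Assumption 2** *Each $\phi_{ck}:R\to R$ is convex, non-increasing and bounded below.*

Under this assumption we subtract constants so that $\inf\phi_{ck}=0$.

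**Definition 3** *A cost matrix is class-weighted if there are numbers $a_c$ with $L_{ck}=a_c$ for all $k\ne c$. A $3\times3$ cost matrix is cyclic if the numbers*

$$\delta_1=L_{12}-L_{13},\qquad \delta_2=L_{23}-L_{21},\qquad \delta_3=L_{31}-L_{32} \tag{2}$$

*are all positive or all negative.*

Draw an arrow from each of the three classes to the wrong prediction that is cheaper for it. The matrix is cyclic when these arrows form a cycle. If the six costs are drawn independently from one continuous distribution, this has probability $1/4$.

**Theorem 4** *There exist penalties satisfying Assumption 2 for which (1) is ISC for $L$ if and only if one of the following holds:*

- *$L$ is class-weighted.*
- *$K=3$ and $L$ is cyclic.*

*In both cases the penalties can be chosen infinitely differentiable and strictly decreasing.*

A symmetric matrix has $\delta_1+\delta_2+\delta_3=0$ and cannot be cyclic. Thus the only symmetric costs that the method can handle are multiples of the 0-1 error. For $K\ge3$, this excludes the absolute and squared errors on ordered labels, and every tree distance that is not constant on pairs of distinct labels.

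## 3. Balance Equations

Let $S$ be a set of labels with positive *rates* $r_{ck}$ for distinct $c,k\in S$. Define a linear map on $R^S$ by

$$(G_rh)_c=\sum_{k\ne c}r_{ck}(h_c-h_k).$$

We call $q$ *stationary* for $r$ if

$$(G_r^\top q)_c=\sum_{k\ne c}(q_cr_{ck}-q_kr_{kc})=0\qquad(c\in S). \tag{3}$$

The summand is the *net flow* from $c$ to $k$.

We use standard facts about finite irreducible Markov chains. The kernel of $G_r$ consists of the constant vectors. The stationary vectors are the multiples of one positive probability vector $\pi$, which is a rational, hence analytic, function of the rates. Consequently, the range of $G_r$ is $\pi^\perp$, and the range of $G_r^\top$ is the space of vectors that sum to zero.

Equation (3) is the first order condition in the proof of Theorem 5 of Zhang (2004). The next lemma applies it to subgradients and to subsets of the labels. Passing to subsets is a familiar device in this subject (Tewari and Bartlett, 2007; Wang and Scott, 2023). Probability vectors on $S$ are extended by zero.

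**Lemma 5** *Consider (1) under Assumption 2.*

*(i) If $0\in\partial\phi_{ck}(0)$, then $k$ is selectable at $e_c$.*

*(ii) Let $f\in R^S$, and let $r_{ck}\in-\partial\phi_{ck}(f_c-f_k)$ be positive for all distinct $c,k\in S$. Then every top label of $f$ is selectable at the stationary distribution $q$ of $r$.*

**Proof** In (i) we have $\phi_{ck}(0)=0$. Take $f_c=f_k=0$ and send the other scores to $-\infty$. Then $W(e_c,f)\to0=W^*(e_c)$.

For (ii), let $W_S$ be the part of $W$ involving only pairs in $S$. For any $q$ supported on $S$ we have $W\ge W_S$, and $W\to W_S$ as the scores outside $S$ tend to $-\infty$. Hence

$$W^*(q)=\inf_{f'}W_S(q,f'). \tag{4}$$

For stationary $q$, the subgradient inequality gives

$$W_S(q,f+h)\ge W_S(q,f)-q\cdot G_rh=W_S(q,f).$$

So $f$ minimizes $W_S$. Sending the other scores to $-\infty$ gives a minimizing sequence for $W$ with the same top labels. ■

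For an ISC formulation, part (ii) yields the relation on which our necessity proof rests:

$$q\cdot d^{ij}=0\quad\text{whenever $i$ and $j$ are both top labels of } f. \tag{5}$$

## 4. Necessary Conditions

Throughout this section, except in Proposition 8 and Remark 14, we suppose that (1) satisfies Assumption 2 and is ISC for $L$.

### 4.1 Two and Three Labels

The first statement is essentially the known binary condition.

**Lemma 6** *Each $\phi_{ck}$ is differentiable at $0$, and there are numbers $s_{ck}=s_{kc}>0$ such that*

$$\rho_{ck}:=-\phi_{ck}'(0)=s_{ck}L_{ck}.$$

**Proof** Choose any $r_{ck}\in-\partial\phi_{ck}(0)$ and $r_{kc}\in-\partial\phi_{kc}(0)$. They are positive by Lemma 5(i). On $S=\{c,k\}$, the stationary distribution has $(q_c,q_k)\propto(r_{kc},r_{ck})$. Applying (5) at $f=0$ gives $r_{ck}/L_{ck}=r_{kc}/L_{kc}$. Since the two subgradients were chosen independently, both are unique. ■

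For distinct labels, define $\sigma(c,k,l)=\operatorname{sign}(L_{ck}-L_{cl})$.

**Lemma 7** *The function $\sigma$ is invariant under cyclic permutations of its arguments. It therefore changes sign under every transposition.*

**Proof** Call the labels $1,2,3$, and let $\pi$ be the stationary distribution of $\rho$ on these labels. By (3), the net flows from 1 to 2, from 2 to 3 and from 3 to 1 have a common value $J$. By (5) at $f=0$, we have $\ell(\pi,1)=\ell(\pi,2)$, which reads

$$\pi_1L_{12}-\pi_2L_{21}=\pi_3\delta_3. \tag{6}$$

Multiplying by $s_{12}$, and treating the other pairs in the same way, we obtain

$$J=s_{12}\pi_3\delta_3=s_{23}\pi_1\delta_1=s_{31}\pi_2\delta_2.$$

Thus the three numbers in (2) have the same sign. The second claim follows because $\sigma(c,k,l)=-\sigma(c,l,k)$. ■

This proves the necessity in Theorem 4 for $K=3$. For $K=2$ there is nothing to prove.

The argument also shows that failure on symmetric costs cannot be made arbitrarily small by tuning the penalties. The proof is in Appendix A.

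**Proposition 8** *Let $L$ be symmetric. Fix three labels, and let $a$ and $b$ be the smallest and largest of the three costs between them. For all penalties satisfying Assumption 2,*

$$\varepsilon^*:=\sup\Big\{\ell(q,k)-\min_j\ell(q,j):\ k\text{ is selectable at }q\Big\}\ \ge\ \frac{a(b-a)}{10\,b}.$$

### 4.2 Four Labels

Suppose now that $K\ge4$ and that $L$ is not class-weighted. We will arrange four labels on a cycle and examine the first point at which the penalties depart from linearity. Consistency will force an asymmetry in this departure along each edge of the cycle, always in the same direction. Lowering two scores together will then give a contradiction.

**Lemma 9** *There are four labels, which may be numbered $1,2,3,4$, such that, with indices modulo 4,*

$$L_{c,c+1}<L_{c,c+2}<L_{c,c+3}\qquad(c=1,\dots,4). \tag{7}$$

**Proof** Choose four labels on which $\sigma$ is not identically zero. Suppose it vanishes on one triple, say $\{1,2,3\}$. For distinct $i,j\le3$, the value $\sigma(i,j,4)$ then depends only on $i$; call it $\tau_i$. Lemma 7 gives $\tau_i=-\tau_j$ for all three pairs, so every $\tau_i$ is zero. Then $\sigma$ vanishes on all four triples, contrary to our choice.

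Hence $\sigma$ never vanishes on these labels. Number them so that $L_{12}<L_{13}<L_{14}$. Lemma 7 gives $\sigma(3,4,1)=\sigma(3,1,2)=-1$, that is, $L_{34}<L_{31}<L_{32}$. Therefore $\sigma(2,3,4)=\sigma(3,4,2)=-1$. We now have $\sigma(i,j,k)=-1$ whenever $i<j<k$, and cyclic invariance gives (7). ■

For the rest of the proof, all indices lie in $S=\{1,2,3,4\}$. Write $G=G_\rho$, and let $\pi$ be the stationary distribution of $\rho$ on $S$. By (5), $\pi\cdot d^{ij}=0$. We may thus fix vectors $h^{ij}$ with

$$Gh^{ij}=d^{ij}.$$

Let $p^k$ be a positive stationary vector of $\rho$ on $S\setminus\{k\}$, extended by $p^k_k=0$. For $c\ne k$, set $F_{ck}=p^k_c\rho_{ck}>0$. From (3),

$$G^\top p^k=\sum_{c\ne k}F_{ck}(e_c-e_k). \tag{8}$$

**Lemma 10** *The vectors $p^k$ form a basis of $R^S$, and can be rescaled by positive factors so that $\sum_kp^k=\pi$. With this scaling, there is $\gamma\ne0$ such that*

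$$p^k\cdot d^{ij}=\gamma\,(1_{k=j}-1_{k=i}), \tag{9}$$

*and*

$$F_{c,c+1}<F_{c+1,c}\qquad(c=1,\dots,4). \tag{10}$$

**Proof** By (8), the equation $\sum_k\nu_kG^\top p^k=0$ says that $\nu$ is stationary for the chain with rate $F_{ck}$ from $k$ to $c$. Its solutions are the multiples of one positive vector $\nu$. For that vector, $\sum_k\nu_kp^k$ is positive and lies in the kernel of $G^\top$, so it is a positive multiple of $\pi$. Any linear relation among the $p^k$ would have coefficients proportional to $\nu$, and must therefore be trivial.

Rescale so that $\sum_kp^k=\pi$. Summing (8) now gives

$$\sum_{l\ne k}F_{kl}=\sum_{l\ne k}F_{lk}. \tag{11}$$

By (5), the value $\ell(p^k,i)$ is the same for all $i\ne k$. Thus (9) holds with a constant $\gamma_k$ that might depend on $k$. Summing over $k$ gives $0=\pi\cdot d^{ij}=\gamma_j-\gamma_i$. The common value $\gamma$ is nonzero, since the $p^k$ form a basis and $d^{ij}\ne0$.

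Next, for every $q\in R^S$,

$$\gamma\,(G^\top q)_k=\sum_{l\ne k}F_{kl}\;q\cdot d^{kl}.$$

It suffices to check this on the basis. At $q=p^m$ with $m\ne k$, both sides equal $\gamma F_{km}$. At $q=p^k$, they agree by (11).

Take $q=e_c$ with $c\ne k$ and divide by $-L_{ck}$. This gives

$$\gamma s_{ck}=F_{kc}+\sum_{l\ne c,k}F_{kl}\Big(1-\frac{L_{cl}}{L_{ck}}\Big).$$

By (7), the sum is negative for the ordered pair $(c,c+1)$ and positive for $(c+1,c)$. Since $s$ is symmetric, $F_{c,c+1}<\gamma s_{c,c+1}<F_{c+1,c}$. ■

**Lemma 11** *We have $h^{12}_3\ne h^{12}_4$. The same holds after any cyclic shift of the four labels.*

**Proof** Write $h=h^{12}$ and suppose $h_3=h_4$. After subtracting a constant, both are zero. For $m\in\{3,4\}$, equations (8) and (9) give

$$0=p^m\cdot Gh=p^m_1\rho_{1m}h_1+p^m_2\rho_{2m}h_2. \tag{12}$$

Let $n$ be the other element of $\{3,4\}$. The equation $p^m\cdot d^{12}=0$ reads

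$$p^m_1L_{12}-p^m_2L_{21}+p^m_n(L_{n2}-L_{n1})=0.$$

Since $L_{n2}>L_{n1}$ by (7), we have $p^m_1L_{12}<p^m_2L_{21}$.

Dividing the first two rows of $Gh=d^{12}$ by $L_{12}$ and $L_{21}$ respectively gives

$$s_{12}(h_1-h_2)+\frac{\rho_{13}+\rho_{14}}{L_{12}}h_1=1,\qquad s_{12}(h_2-h_1)+\frac{\rho_{23}+\rho_{24}}{L_{21}}h_2=-1.$$

Add these equations and eliminate each $\rho_{2m}h_2$ by (12):

$$h_1\sum_{m=3,4}\frac{\rho_{1m}}{L_{12}}\Big(1-\frac{p^m_1L_{12}}{p^m_2L_{21}}\Big)=0.$$

Both terms of the sum are positive, so $h_1=0$. Then $h_2=0$ by (12), which contradicts $Gh=d^{12}\ne0$. Condition (7) is invariant under cyclic shifts, so the other cases follow. ■

So far we have used only the slopes at zero. The next lemma provides a substitute for second derivatives, which may vanish or fail to exist.

**Lemma 12** *There are numbers $H_{ck}\ge0$ $(c\ne k)$, not all zero, such that for every nonempty $T\subset S$ and all distinct $i,j\notin T$,*

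$$\sum_{c\notin T,\ k\in T}H_{ck}\,(h^{ij}_c-h^{ij}_k)=0. \tag{13}$$

**Proof** Let $t_*\ge0$ be the largest $t$ for which all twelve penalties on $S$ are affine on $[-t,t]$. It is finite, because they are bounded below and have negative slope at zero.

We first find $t_n>0$ and numbers $\alpha^n_{ck},\beta^n_{ck}\ge0$ such that

$$\rho_{ck}-\alpha^n_{ck}\in-\partial\phi_{ck}(t_n),\qquad \rho_{kc}+\beta^n_{ck}\in-\partial\phi_{kc}(-t_n),$$

and such that $N_n=\sum_{c\ne k}(\alpha^n_{ck}+\beta^n_{ck})$ is positive and tends to zero. There are two cases.

- Some penalty has a kink at $t_*$ or $-t_*$. Then $t_*>0$ by Lemma 6. Take $t_n=t_*$. For large $n$, set the number corresponding to that kink equal to $1/n$, and set all the others to zero.
- All penalties are differentiable at $\pm t_*$. Take $t_n$ strictly decreasing to $t_*$, with arbitrary subgradients. Convexity gives the signs, and differentiability gives $N_n\to0$. If $N_n$ were zero, all penalties would be affine on $[-t_n,t_n]$, contrary to the choice of $t_*$.

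Along a subsequence, $(\alpha^n,\beta^n)/N_n$ converges to a nonzero limit $(\alpha,\beta)$. Put $H_{ck}=\pi_c\alpha_{ck}+\pi_k\beta_{ck}$.

Fix $T$, and consider the score vector equal to $-t_n$ on $T$ and to zero elsewhere. For $c\notin T$ and $k\in T$, choose the rates $r^n_{ck}=\rho_{ck}-\alpha^n_{ck}$ and $r^n_{kc}=\rho_{kc}+\beta^n_{ck}$. On the remaining pairs use $\rho$. These rates are positive for large $n$, and their stationary distributions $q^n$ tend to $\pi$. Since $i$ and $j$ are top labels, (5) gives

$$0=q^n\cdot Gh^{ij}=q^n\cdot(G-G_{r^n})h^{ij}
=\sum_{c\notin T,\ k\in T}(q^n_c\alpha^n_{ck}+q^n_k\beta^n_{ck})(h^{ij}_c-h^{ij}_k).$$

Divide by $N_n$ and pass to the limit. ■

**Proof of necessity in Theorem 4 for $K\ge4$** Fix $k$. The vector $\xi=\sum_{c\ne k}H_{ck}(e_c-e_k)$ sums to zero, so it can be written as $G^\top\sum_mx_mp^m$. Apply (13) with $T=\{k\}$, and then (9):

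$$0=\xi\cdot h^{ij}=\sum_mx_m\,p^m\cdot d^{ij}=\gamma(x_j-x_i)\qquad(i,j\ne k).$$

Thus $\sum_mx_mp^m$ is a combination of $\pi$ and $p^k$, and $\xi$ is a multiple of $G^\top p^k$. By (8),

$$H_{ck}=\lambda_kF_{ck}\qquad(c\ne k),$$

where the $\lambda_k$ are non-negative and not all zero.

Now take $(i,j)=(1,2)$ in (13). Add the equations for $T=\{3\}$ and $T=\{4\}$, and subtract the one for $T=\{3,4\}$. What remains is

$$(H_{34}-H_{43})(h^{12}_3-h^{12}_4)=0.$$

Lemma 11 gives $H_{34}=H_{43}$. By cyclic shifts, $H_{c,c+1}=H_{c+1,c}$ for every $c$, that is,

$$\lambda_{c+1}F_{c,c+1}=\lambda_cF_{c+1,c}.$$

Choose $c$ with $\lambda_c$ maximal, so that $\lambda_c>0$. Then (10) gives $\lambda_{c+1}>\lambda_c$, a contradiction. ■

**Remark 13** *The slopes at zero cannot settle the four-class case. Take $(L_{c,c+1},L_{c,c+2},L_{c,c+3})=(2,3,6)$, $s_{c,c+1}=2$ and $s_{c,c+2}=1$. Every triple is cyclic, and (5) holds at $f=0$ on every subset. For example, $(6,3,2)$ is stationary on $\{1,2,3\}$ and gives each of these labels the cost 24.*

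**Remark 14** *For differentiable, strictly decreasing penalties satisfying Assumption 2, the failure occurs even without ties or zero probabilities. Suppose Theorem 4 excludes $L$. Our proof used ISC only through (5) and the positivity of $\rho$. Hence some $f\in R^S$ has a top label $j$ that is not Bayes for its stationary distribution $q$.*

*Give the labels outside $S$ the score $-t$, and let $t\to\infty$. The rates leaving $S$ tend to zero, and by (3) so does the flow entering $S$. The rates entering $S$ stay bounded away from zero, so the full stationary distribution tends to $q$. Fix a large $t$ and raise $f_j$ slightly. We obtain a strictly positive conditional distribution with an exact minimizer whose only top label is wrong.*

## 5. Consistent Formulations

### 5.1 Class-Weighted Costs

This case is known (Zhang, 2004, Proposition 4 and Theorem 6), and has a short direct verification. Take $\phi_{ck}(z)=a_ce^{-z}$ and put $p_c=a_cq_c$. The pair $\{c,k\}$ contributes at least $2\sqrt{p_cp_k}$ to $W$. All these bounds are approached simultaneously by $f_c=\frac12\ln(p_c+\eta)$ as $\eta\downarrow0$. If $p_k<p_c$ and $f_k\ge f_c$, that pair contributes at least $p_c+p_k>2\sqrt{p_cp_k}$. Hence every selectable label maximizes $p$, and is Bayes.

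### 5.2 Cyclic Costs

Let $K=3$ and let $L$ be cyclic. After exchanging two labels if necessary, we may assume that all $\delta_k$ are positive. In this subsection, $\{i,j,k\}=\{1,2,3\}$. Define

$$\pi_k=L_{ij}L_{jk}+L_{ji}L_{ik}-L_{ij}L_{ji},\qquad s_{ij}=\frac1{\pi_k\delta_k},\qquad \rho_{ij}=s_{ij}L_{ij}.$$

Here $\pi$ is not normalized. It is positive, since $\pi_3=L_{12}\delta_2+L_{21}L_{13}$, and similarly for the other components.

Let $g(z)=e^{z-1/z}$ for $z>0$ and $g(z)=0$ for $z\le0$. Our penalties are

$$\phi_{ik}(z)=\rho_{ik}\int_z^\infty\frac{\pi_i}{\pi_i+L_{ji}\,g(t)}\,dt. \tag{14}$$

They are positive, strictly decreasing, convex, Lipschitz and infinitely differentiable, and they tend to zero at $+\infty$.

For example, if $L_{c,c+1}=2$ and $L_{c+1,c}=1$ with indices modulo 3, then $\phi'_{c,c+1}=-2/(3+2g)$ and $\phi'_{c+1,c}=-1/(3+g)$.

**Theorem 15** *With the penalties (14), the formulation (1) is ISC for $L$.*

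**Proof** We first check (6) for this $\pi$:

$$\pi_1L_{12}-\pi_2L_{21}=L_{12}L_{23}\delta_3-L_{21}\delta_1\delta_3=\pi_3\delta_3.$$

The cyclic versions hold too. Thus all three labels have the same cost under $\pi$. Also, the net flows of $\pi$ under $\rho$ along $1\to2\to3\to1$ all equal one, so $\pi$ is stationary for $\rho$.

Define $v^k$ by $v^k_i=L_{ji}$, $v^k_j=L_{ij}$ and $v^k_k=0$. Then

$$\ell(v^k,i)=\ell(v^k,j)=\ell(v^k,k)-\pi_k. \tag{15}$$

Let $Q(f)$ be the stationary distribution of the rates $-\phi'_{ik}(f_i-f_k)$. It is positive and continuous in $f$. By the first order condition, $f$ minimizes $W(q,\cdot)$ if and only if $q=Q(f)$.

For positive $q$, each function

$$w_{ij}(z)=q_i\phi_{ij}(z)+q_j\phi_{ji}(-z)$$

is strictly convex and tends to infinity in both directions. Therefore, modulo constant vectors, $W(q,\cdot)$ has compact sublevel sets and a unique minimizer.

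*Ties.* We claim that

$$Q(-te_k)\propto\pi+g(t)v^k\qquad(t\ge0). \tag{16}$$

Use the right side as $q$ in (3). By (14), the flows from $i$ to $k$ and from $k$ to $i$ are $\pi_i\rho_{ik}$ and $\pi_k\rho_{ki}$, independently of $t$. The same holds with $j$ in place of $i$. The net flow from $i$ to $j$ is also independent of $t$, since $v^k_i\rho_{ij}=v^k_j\rho_{ji}$. Stationarity at $t=0$ thus proves (16).

Suppose that $q$ is positive and that $i,j$ are both Bayes for $q$. The plane $q\cdot d^{ij}=0$ is spanned by $\pi$ and $v^k$, so $q=x\pi+yv^k$. The $k$-th component gives $x>0$, and (15) gives $y\ge0$. Since $g$ maps $[0,\infty)$ onto itself, (16) shows that the minimizer for $q$ is $-te_k$ for some $t\ge0$. It has at least two top labels.

*Positive $q$.* Let $C_i$ be the connected set of score vectors whose only top label is $i$. By the preceding paragraph and the uniqueness of minimizers, $Q(f)$ has exactly one Bayes label for each $f\in C_i$. This label is locally constant, hence constant on $C_i$.

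As $t\to\infty$, the rates out of $i$ at $f=te_i$ tend to zero, while the rates into $i$ stay fixed. By (3), $Q(te_i)\to e_i$, so the constant label is $i$. By continuity, $i$ is Bayes for $Q(f)$ whenever it is a top label of $f$.

If $i$ is selectable at a positive $q$, compactness gives a minimizer with top label $i$. Hence $i$ is Bayes.

*Other $q$.* Let $i$ be selectable at a vector $q$ whose support $S$ has at most two elements. If $i\notin S$, then by (4) every $f$ with top label $i$ satisfies

$$W(q,f)\ge W^*(q)+\sum_{c\in S}q_c\phi_{ci}(0),$$

which contradicts selectability. So $i\in S$, and the case $S=\{i\}$ is immediate.

If $S=\{i,j\}$, then (4) shows that the minimizer of $w_{ij}$ is non-negative. Thus $w_{ij}'(0)\le0$, that is, $q_iL_{ij}\ge q_jL_{ji}$. It follows that $q$ is a non-negative combination of $e_i$ and $v^k$. Label $i$ is Bayes for both, and hence for $q$. ■

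This completes the proof of Theorem 4.

## 6. Related Formulations

### 6.1 Analytic Margin Losses

The penalties (14) are smooth but not analytic. This is unavoidable, even if we give up the pairwise form.

**Theorem 16** *Let each $\Psi_c:R^K\to R$ be convex, bounded below and real analytic. Suppose that it is unchanged by adding a constant to all scores, and is non-decreasing in $f_k$ for $k\ne c$. If the formulation is ISC for $L$, then $L$ is class-weighted.*

**Proof** For $k\ne c$, put $r_{ck}(f)=\partial\Psi_c(f)/\partial f_k\ge0$. Suppose $r_{ck}(f)=0$ at some point. By monotonicity and convexity, $\Psi_c(f-te_k)$ is constant for $t\ge0$. By analyticity, it is constant for all $t$. A finite convex function that is constant on a line is constant on every parallel line. So $\Psi_c$ does not depend on $f_k$, and $k$ is selectable at $e_c$, a contradiction.

The rates are therefore positive, and their stationary distribution $Q(f)$ is analytic. Translation invariance gives $\nabla_fW(q,f)=-G_{r(f)}^\top q$, so $f$ minimizes $W(Q(f),\cdot)$.

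Fix distinct $c,i,j$. For $t\le0$, both $i$ and $j$ are top labels of $te_c$. Hence $Q(te_c)\cdot d^{ij}=0$ for $t\le0$, and by analyticity for all $t$.

As $t\to\infty$, the total rate out of $c$ is $-\frac{d}{dt}\Psi_c(te_c)$, which tends to zero because this function of $t$ is convex, non-increasing and bounded below. Convexity also gives $r_{kc}(te_c)\ge r_{kc}(0)>0$. By (3), $Q(te_c)\to e_c$. We conclude that $L_{ci}=L_{cj}$. ■

The theorem applies to

$$\Psi_c(f)=\alpha_c\ln\Big(1+\sum_{k\ne c}e^{\Delta_{ck}+f_k-f_c}\Big)$$

for all weights $\alpha_c>0$ and offsets $\Delta_{ck}$. This is the pairwise margin family of Menon et al. (2021). It includes the softmax-margin loss of Gimpel and Smith (2010) and the generalized logistic loss of Beijbom et al. (2014). No choice of its parameters is ISC for a cost matrix that is not class-weighted.

### 6.2 Non-Monotone Penalties

One may hope to escape Theorem 4 by using penalties such as the least squares loss, which increase at large margins. For regular penalties this does not help. The proof is in Appendix B.

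**Theorem 17** *Let $K\ge4$. Suppose that each $\phi_{ck}:R\to R$ is convex, bounded below and three times continuously differentiable near zero, with $\phi_{ck}''(0)>0$. If (1) is ISC for $L$, then $L$ is class-weighted.*

### 6.3 Constrained Scores

It does matter that the scores range over all of $R^K$. With indices modulo $K$, consider $\Psi_c(f)=-\ln(1+f_c-f_{c+1})$ on the set where all the logarithms are defined. The numbers $p_c=(1+f_c-f_{c+1})/K$ form a probability vector. The excess risk is the Kullback–Leibler divergence $\sum_c q_c\ln(q_c/p_c)$, so $p\to q$ along every minimizing sequence.

For the cost $L_{ck}=(c-k)\bmod K$, we have

$$\ell(p,k+1)-\ell(p,k)=Kp_k-1=f_k-f_{k+1}.$$

The top labels of $f$ are therefore exactly the Bayes labels of $p$. This constrained formulation is ISC for every $K$.

## 7. Conclusion

We determined the cost matrices for which a pairwise comparison method with convex non-increasing penalties can be consistent. Separate penalties for separate pairs add the cyclic three-class costs to those already reached by reweighting, and add nothing else.

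The obstruction concerns prediction by the largest score. With differentiable, strictly decreasing penalties, the balance equation recovers the conditional probabilities from any exact minimizer, and an arbitrary cost matrix can then be applied to them. For general costs, one should either decode in this way or use a different surrogate, such as that of Lee et al. (2004).

We have not classified non-convex penalties, constrained scores, or non-monotone penalties outside the hypotheses of Theorem 17.

## Appendix A. Proof of Proposition 8

Number the three labels so that $L_{12}=b$ and $L_{13}=a$, and put $\eta=\varepsilon^*/a$. We may assume $\eta\le1/10$, since otherwise the bound holds.

Choose $r_{ij}\in-\partial\phi_{ij}(0)$ on these labels. The rates are positive by Lemma 5(i), because $\varepsilon^*<a$. Lemma 5(ii) on $\{i,j\}$ gives

$$L_{ij}\,\frac{|r_{ij}-r_{ji}|}{r_{ij}+r_{ji}}\le\varepsilon^*.$$

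With $s_{ij}=(r_{ij}+r_{ji})/2$, it follows that $|r_{ij}/s_{ij}-1|\le\eta$.

A stationary vector on the three labels is

$$u_i=\frac{r_{ji}r_{ki}+r_{jk}r_{ki}+r_{kj}r_{ji}}{s_{12}s_{13}+s_{12}s_{23}+s_{13}s_{23}}\qquad(\{i,j,k\}=\{1,2,3\}),$$

as substitution in (3) shows. Each $u_i$ lies in $[(1-\eta)^2,(1+\eta)^2]$. Label 2 is selectable at the normalization of $u$, so

$$3(1+\eta)^2\varepsilon^*\ge\ell(u,2)-\ell(u,3)=u_1(b-a)+(u_3-u_2)L_{23}\ge(1-\eta)^2(b-a)-4\eta b.$$

Since $\eta\le1/10$ and $b\ge a$, this gives $7.63\,(b/a)\,\varepsilon^*\ge0.81\,(b-a)$, which implies the claim. ■

## Appendix B. Proof of Theorem 17

At $q=e_c$, the terms of (1) can be minimized independently. If $\phi_{ck}'(0)\ge0$, there is a minimizing sequence with $f_k\ge f_c$, and then some label other than $c$ is selectable. Hence $\rho_{ck}=-\phi'_{ck}(0)>0$. Put $G=G_\rho$ and $\kappa_{ck}=\phi''_{ck}(0)>0$.

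For $f$ near zero, the rates $-\phi'_{ck}(f_c-f_k)$ are positive. Their stationary distribution $Q(f)$ is twice continuously differentiable, and $f$ minimizes $W(Q(f),\cdot)$ by convexity. Write

$$Q(f)=\pi+Bf+C(f)+o(\|f\|^2),$$

where $B$ is linear and $C$ is homogeneous quadratic. Both take values that sum to zero. The terms of first and second order in (3) give

$$(G^\top Bf)_c=\sum_{k\ne c}H_{ck}(f_c-f_k), \tag{17}$$

$$(G^\top C(f))_c=\sum_{k\ne c}(f_c-f_k)\big[\kappa_{ck}(Bf)_c+\kappa_{kc}(Bf)_k+\theta_{ck}(f_c-f_k)\big], \tag{18}$$

where

$$H_{ck}=\pi_c\kappa_{ck}+\pi_k\kappa_{kc}>0,\qquad \theta_{ck}=\tfrac12\big(\pi_c\phi'''_{ck}(0)-\pi_k\phi'''_{kc}(0)\big)=-\theta_{kc}.$$

By (17) and translation invariance, the kernel of $B$ consists of the constants. Its range is therefore the whole space of vectors that sum to zero.

ISC gives $d^{ij}\cdot Q(f)=0$ for small $f$ with top labels $i$ and $j$. The vectors with these top labels form a cone with nonempty interior in the hyperplane $f_i=f_j$. Each term of the expansion of $d^{ij}\cdot Q(f)$ thus vanishes on the whole hyperplane. Hence

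$$d^{ij}\cdot\pi=0,\qquad d^{ij}\cdot Bf=\lambda_{ij}(f_i-f_j),$$

and $d^{ij}\cdot C(f)$ is divisible by $f_i-f_j$. Since $d^{ij}+d^{jk}=d^{ik}$, all $\lambda_{ij}$ equal one number $\lambda$. It is nonzero, since otherwise $d^{ij}$ would be orthogonal to $\pi$ and to the range of $B$, and would vanish.

Write $C(f)=Bu(f)$ with $u$ homogeneous quadratic. The divisibility just proved gives linear forms $m_{ij}=m_{ji}$ with

$$u_i(f)-u_j(f)=(f_i-f_j)\,m_{ij}(f).$$

On the hyperplane $f_j=f_k$ we have $u_j=u_k$, and hence $m_{ij}=m_{ik}$. Consequently, $m_{ij}(e_l)$ has a common value $\beta_l$ for all pairs $\{i,j\}$ not containing $l$.

Apply (17) with $u(f)$ in place of $f$, and compare with (18). For every $c$ we obtain

$$\sum_{k\ne c}(f_c-f_k)\,y_{ck}(f)=0,$$

where

$$y_{ck}(f)=\kappa_{ck}(Bf)_c+\kappa_{kc}(Bf)_k+\theta_{ck}(f_c-f_k)-H_{ck}m_{ck}(f)=y_{kc}(f).$$

For distinct $c,k,l$, put $Y_{ckl}=y_{ck}(e_l)$. The coefficient of $f_kf_l$ in the preceding identity gives $Y_{ckl}=-Y_{clk}$. Together with symmetry in the first two indices, this yields

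$$Y_{ckl}=Y_{kcl}=-Y_{klc}=-Y_{lkc}=Y_{lck}=Y_{clk}=-Y_{ckl}.$$

So $Y_{ckl}=0$.

Fix $l$ and set $x_c=(Be_l)_c-\beta_l\pi_c$. We have shown that

$$\kappa_{ck}x_c+\kappa_{kc}x_k=0\qquad\text{for all distinct }c,k\ne l.$$

Any two of these $x_c$ are both zero or have opposite signs. There are at least three of them, so all are zero. Since $Be_l$ sums to zero, it equals $\beta_l(\pi-e_l)$, and $\beta_l\ne0$ because $e_l$ is not constant. Finally, for $i,j\ne l$,

$$0=d^{ij}\cdot Be_l=-\beta_l(L_{lj}-L_{li}).$$

Thus $L$ is class-weighted. ■
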